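# Concealing Leaders from the Fiedler Vector in Semi-Autonomous Networks: A Cube-Root Law

Claude

*Autonomous unpublished manuscript*

**Abstract.** The long-time velocity ratios of a semi-autonomous consensus network reveal the Fiedler vector of its grounded Laplacian, and Matmon and Zelazo proposed reading the leaders off this vector. We determine how many decoy agents must be added to remove this information. Fix $n$ and $1\le k\le n/2$, and require every follower of the enlarged network to have at least $\delta$ follower neighbors, where $\log n\le\delta\le\sqrt n/\log^2 n$. Then $\Theta((\delta n)^{1/3})$ decoys are necessary and sufficient to give all unweighted, undirected networks with $n$ agents and $k$ leaders exactly the same Fiedler vector and eigenvalue. Without a degree requirement, the number lies between $\Omega(n^{1/3})$ and $O((n\log n)^{1/3})$. Consequently, when the number of leaders may grow, no sublinear lower bound on follower degrees lets an estimator based on the Fiedler pair do asymptotically better than guessing in the worst case. This holds even for nonadjacent leaders of degree one.

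## I. INTRODUCTION

The motion of a multi-agent system carries information about its organization. An operator may use this information for diagnosis, and an adversary may use it to choose a target. In a *semi-autonomous consensus network* the most sensitive information is the set of *leaders*, the agents through which external commands reach the *followers*.

Matmon and Zelazo [1] study how to recover this set when the topology is unknown. They use the *relative tempo* of [2], a ratio of velocities whose limit gives the Fiedler vector of the grounded Laplacian [3]. Their algorithm cuts the sorted vector at its largest gap. Their conditions for separation ask for nonadjacent leaders and a large minimum follower degree, and they ask which other topologies can be treated. We consider the limits of this approach when the gap rule may be replaced by any estimator.

Concealment has been studied in other settings. Waniek et al. [4] and Dey and Medya [5] modify edges to lower the centrality rank of leaders. The works [6], [7] train controllers that hide a leader from a learned observer. Nicosia et al. [8] prescribe eigenvector centralities exactly, but they tune real weights on directed edges. A classical unweighted analogue is the problem of Erdős and Kelly [9], who add vertices to a graph to equalize its degrees. We know of no earlier bounds on the number of agents needed to make the grounded Fiedler vector independent of the leader set.

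The main contribution of this paper is a lower bound on this number and a construction that matches it. For $n$ agents, at most $n/2$ leaders and a required follower degree $\log n\le\delta\le\sqrt n/\log^2n$, the answer is $\Theta((\delta n)^{1/3})$. The construction uses unit weights, changes no edge between original agents, and creates no edge between leaders. It gives every original agent exactly the same Fiedler entry, so greater precision does not help the observer. The guarantee concerns the Fiedler vector and eigenvalue only. Transients and equilibrium states may reveal more.

Section II states the problem. Section III proves the lower bound, and Section IV gives the construction and its consequence for identification. Section V presents a small example, and Section VI concludes.

*Notations.* Logarithms are natural unless marked otherwise, $\mathbb 1$ is the all-ones vector, and $i\sim j$ denotes adjacency. On $\mathbb Z^2$, $\|\cdot\|$ is the maximum norm and $(\alpha,\beta)\wedge(\alpha',\beta')=\alpha\beta'-\beta\alpha'$.

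## II. PROBLEM STATEMENT

A *network* is a simple undirected graph $\mathcal G$ with a set $\mathcal V_\ell$ of leaders. Put $s_i=1$ for leaders and $s_i=0$ for followers. As in [1], the agents obey
$$\dot x_i=\sum_{j\sim i}(x_j-x_i)+s_i(u_i^{\rm ex}-x_i)$$
with constant inputs. The *grounded Laplacian* is $M=L(\mathcal G)+\operatorname{diag}(s)$.

Suppose that $\mathcal G$ is connected and both roles occur. Then the smallest eigenvalue $\lambda_F$ of $M$ is simple and lies in $(0,1)$. By the Perron–Frobenius theorem, its eigenvector $v_F$ is, up to scale, the only positive eigenvector. We call $(\lambda_F,v_F)$ the *Fiedler pair*. If $v_F^T\dot x(0)\ne0$, the velocities decay at rate $\lambda_F$ and $\dot x_i/\dot x_j\to[v_F]_i/[v_F]_j$.

Given a number $\lambda$ and node values $v_i$, define the *residual*
$$\rho_i=\sum_{j\sim i}(v_i-v_j)+(s_i-\lambda)v_i. \tag{1}$$
Positive values with zero residuals therefore give the Fiedler pair. An edge between nodes of equal value affects no residual. This is the *edge principle* of Merris [10].

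**Definition 1 (Extension).** An *extension* of a network is a connected network obtained by adding new agents, called *decoys*, and edges incident to them. Decoys may be leaders or followers. It is a *$\delta$-extension* if every follower has at least $\delta$ follower neighbors.

**Definition 2 (Concealment number).** Let $h(n,k,\delta)$ be the least $h$ for which there is a single pair $(\lambda,v)\in\mathbb R\times\mathbb R^{n+h}$ with the following property. Every network on $\{1,\dots,n\}$ with $k$ leaders, connected or not, has a $\delta$-extension by $h$ decoys whose Fiedler pair is $(\lambda,v)$.

The wiring of the decoys may depend on the network and is unknown to the observer. We address two problems:

i) Find how many decoys are necessary for concealment.

ii) Construct extensions that attain this number.

## III. A LOWER BOUND FOR CONCEALMENT

We derive two opposing constraints on $\lambda_F$. Throughout this section, $(\lambda,v)$ is the Fiedler pair of a connected network containing both roles. The first constraint comes from the bottom of the sorted vector.

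**Lemma 1.** *If a set $X$ satisfies $v_i\le v_j$ for all $i\in X$ and $j\notin X$, then $X$ contains at least $\lambda|X|$ leaders.*

*Proof.* Divide $\rho_i=0$ by $v_i$ and sum over $X$. An edge inside $X$ contributes $2-v_i/v_j-v_j/v_i\le0$. An edge leaving $X$ contributes $1-v_j/v_i\le0$. Hence $\sum_{i\in X}(s_i-\lambda)\ge0$. ∎

The second constraint comes from the top. Its proof uses the standard packing of neighborhoods along a shortest path [11].

**Lemma 2.** *Suppose that every follower has degree at least $\delta\ge1$. Let $a$ be the number of agents whose entry exceeds that of every leader. Then $a\ge1$ and $\lambda\ge\min\{1/3,\ \delta/(8a^2)\}$.*

*Proof.* Let $\ell$ be a leader with the largest entry among the leaders. Put $U=\{i:v_i>v_\ell\}$ and $\Phi=\lambda\sum_{i\in U}v_i$.

For $t\ge v_\ell$, sum (1) over $\{i:v_i>t\}$. The differences along the edges leaving this set are positive and total at most $\Phi$. Thus $|v_i-v_j|\le\Phi$ on every edge meeting $U$. The equation at $\ell$ gives
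$$(1-\lambda)v_\ell\le\sum_{j\in U,\ j\sim\ell}(v_j-v_\ell)\le\Phi. \tag{2}$$
In particular $a=|U|\ge1$. Assume $\lambda<1/3$, and let $u_0\in U$ carry the largest entry $\bar v$.

If $a\le\delta/2$, then $u_0$ has at least $a$ neighbors outside $U$, so $a(\bar v-v_\ell)\le\lambda\bar v$. This gives $v_\ell\ge(1-\lambda)\bar v$ and, by (2), $(1-\lambda)v_\ell\le\lambda\bar v$. Hence $(1-\lambda)^2\le\lambda$, contradicting $\lambda<1/3$. So $a>\delta/2$.

Let $u_0,\dots,u_p$ be a shortest path from $u_0$ to the complement of $U$. The nodes $u_0,u_3,\dots$ with index at most $p-2$ have disjoint closed neighborhoods contained in $U$. There are at least $(p-1)/3$ such nodes, so $p\le1+3a/\delta$. Using (2),
$$\bar v\le v_\ell+p\Phi\le\Big(\frac52+\frac{3a}\delta\Big)\Phi\le\frac{8a}\delta\,\lambda a\bar v. \qquad∎$$

**Theorem 1.** *Consider a network with at least one leader and $m\ge1$ followers, and an extension by $h$ decoys in which all followers have degree at least $\delta\ge1$. If no original leader has a smaller Fiedler entry than an original follower, then*
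$$h\ge\min\Big\{\frac m3,\ \frac{(\delta m)^{1/3}}2\Big\}.$$
*For $1\le k<n$, the same bound holds for $h(n,k,\delta)$ with $m=n-k$.*

*Proof.* Let $\tau$ be the largest entry of an original follower. Apply Lemma 1 to the original followers together with the decoys whose entries are below $\tau$. All leaders in this set are decoys, so $h\ge\lambda m$.

The agents counted in Lemma 2 are also decoys, so $1\le a\le h$. Therefore $h\ge m\min\{1/3,\delta/(8h^2)\}$, which is the first claim.

For the second claim, take $v$ as in Definition 2 and choose as leaders the $k$ original agents with the largest entries. ∎

For $\delta=1$ the degree hypothesis holds in every extension. The lower bound also applies if the original graph is fixed and only the entries of the original agents are observed.

## IV. A LEADER CONCEALMENT CONSTRUCTION

We first fix the eigenvalue and build subnetworks that nearly satisfy the eigenvector equation. We then remove the remaining error exactly.

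Throughout this section, $n$ is sufficiently large and $\delta$ is an integer with $\log n\le\delta\le\sqrt n/\log^2n$. Set
$$R=\lceil(n/\delta^2)^{1/3}\rceil,\qquad T=\delta R^2 .$$
Then
$$R\ge\log n,\qquad T\le4n^{2/3},\qquad n/T\le\delta R\le2(\delta n)^{1/3}.$$
Let $\lambda$ be the smaller root of $\lambda^2-T\lambda+1=0$. It is irrational, lies between $1/T$ and $1/(T-1)$, and is a unit of $\mathbb Z[\lambda]$. All values will lie in $\mathbb K=\mathbb Q(\lambda)$. We write $y'$ for the conjugate of $y\in\mathbb K$, so $\lambda'=1/\lambda$.

We use these standard properties of the logarithmic Weil height $\operatorname{ht}$ [12, Ch. 1].

- The height of a sum, difference, product or quotient of $y$ and $z$ is at most $\operatorname{ht}(y)+\operatorname{ht}(z)+\log2$.
- For $y\in\mathbb K$, both $|y'|$ and the leading coefficient of the primitive minimal polynomial of $y$ are at most $e^{2\operatorname{ht}(y)}$.
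- A nonzero integer $j$ has height $\log|j|$, and $\operatorname{ht}(\lambda)\le\log T$.

Multiplication by the discriminant $T^2-4$ sends the algebraic integers of $\mathbb K$ into $\mathbb Z[\lambda]$. Hence some positive integer at most $T^2e^{2\operatorname{ht}(y)}$ multiplies $y$ into $\mathbb Z[\lambda]$.

### A. Approximate balance

The following subnetworks evaluate continued fractions, as do the constructions of prescribed eigenvalues in [13] and of prescribed resistances in [14]. Put
$$\mu=\lambda+\frac{\delta\lambda}{1-\lambda},\qquad\gamma=\frac{1-\lambda}{2-\lambda},\qquad\psi(y)=1-\frac1{1+y}.$$
Then $\mu=(1+o(1))R^{-2}<1/6$ and $5/12\le\gamma<1/2$.

**Definition 3 (Load).** A *load* is built recursively. Its *root* is a follower that forms a clique with $\delta$ further followers. Attached to the root are $a\ge0$ pendant leaders and the roots of any number of disjoint smaller loads with admittances $y_j>-1$. Its *admittance* is
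$$G=-\mu+a\gamma+\sum_j\psi(y_j).$$

Give the root a value $t>0$. Give the rest of its clique the value $t/(1-\lambda)$, its pendant leaders $t/(2-\lambda)$, and the attached roots $t/(1+y_j)$, and continue recursively. By (1) and induction, all values are positive, the root has residual $Gt$, and all other residuals vanish. Every follower in a load has at least $\delta$ follower neighbors.

**Lemma 3.** *For every $G^*\in[-n,n]$ there is a load with $O(\delta R+\max\{G^*,0\})$ nodes whose admittance satisfies $|G-G^*|\le n^{-3}$ and $\operatorname{ht}(G)=O(R\log n)$.*

*Proof.* We use two kinds of chains.

First, let $t_0\in[1/3,5/6]$. For $t_j$ in this interval we have $\psi^{-1}(t_j)\in[1/2,5]$, so we can write
$$\psi^{-1}(t_j)=-\mu+a_j\gamma+t_{j+1},\qquad a_j\in\{0,\dots,12\},\quad t_{j+1}\in[1/3,5/6].$$
Stop at $J=\lceil10\log n\rceil$ and replace $t_J$ by $2\gamma\in[5/6,1]$, that is, by two more pendant leaders. On $[1/2,\infty)$ the map $\psi$ is increasing with derivative at most $4/9$. Attaching the resulting chain to a root therefore contributes a number in $[t_0,t_0+n^{-6}]$.

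Second, chains without leaders have admittances $-p_j$, where $p_0=\mu$ and $p_{j+1}=\mu+p_j/(1-p_j)$. While $p_j<1/4$, we have $p_{j+1}\ge p_j+\mu$ and $1/p_{j+1}\le1/p_j-1$. The first inequality brings $p_j$ to $\sqrt\mu$ in $O(R)$ steps, and the second brings it to $1/4$ in $O(R)$ more. At the first index with $p_j\ge1/4$ we have $p_j<1/2$. This chain contributes $\psi(-p_j)=-\nu$ with $\nu\in[1/3,1)$.

If $G^*\ge-1$, write $G^*+\mu+4\nu=a\gamma+t_0$ with an integer $a\ge0$ and $t_0\in[1/3,5/6]$. Attach to a new root $a$ pendant leaders, one chain of the first kind and four of the second. Its admittance lies in $[G^*,G^*+n^{-6}]$.

If $G^*<-1$, apply the preceding case to $y^*=\psi^{-1}(G^*+\mu)$, for which $1/(n+1)\le1+y^*<1$. Attach that load to a new root. The error is at most $(n+1)^2n^{-6}\le n^{-3}$.

In both cases there are $O(R)$ roots, and each adds $O(\log n)$ to the height. The node count follows. ∎

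### B. Exact balance

The next lemma is a bounded integer version of a fact from rigidity theory: forces with zero sum and zero torque can be resolved by stresses in a statically rigid framework [15]. It matters that the bound on the weights does not depend on $b$.

**Lemma 4.** *Let $\kappa,b\ge1$ be integers and $W=9\kappa^2$. Let $\xi_1,\dots,\xi_r\in\mathbb Z^2$ include the "ladder" vectors $(2^j,0)$ and $(0,2^j)$ for $0\le j\le b$. Introduce $2r$ indices $i^\pm$ and put $z_{i^\pm}=\pm\xi_i$. Suppose that vectors $\rho_u\in\mathbb Z^2$ satisfy*

*i) $\sum_i\|\xi_i\|\le\kappa2^b$ and $\max_u\|\rho_u\|\le\kappa2^b$;*

*ii) $\rho_{i^+}+\rho_{i^-}\in4\mathbb Z^2$ for all $i$;*

*iii) $\sum_u\rho_u=0$;*

*iv) $\sum_uz_u\wedge\rho_u=0$.*

*Then there are integers $w_{uu'}=w_{u'u}\in[0,2W]$ and $d_i\in[0,4rW]$ such that*
$$\sum_{u'\ne u}w_{uu'}(z_u-z_{u'})=d_iz_u-\rho_u\qquad(u=i^\pm). \tag{3}$$

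*Proof.* Every integer can be written uniquely as $\sum_{j\le b}\beta_j2^j$ with $\beta_j\in\{0,1\}$ for $j<b$ and $\beta_b\in\mathbb Z$. These *digits* express every vector of $\mathbb Z^2$ in terms of the ladder. We call $j$ the *level* of the two corresponding ladder indices. Put
$$a_i=\tfrac12(\rho_{i^+}-\rho_{i^-}),\qquad\sigma_i=\tfrac14(\rho_{i^+}+\rho_{i^-}).$$
These vectors are integral, $\sum_i\sigma_i=0$, and $\sum_i\xi_i\wedge a_i=0$.

*A symmetric integer matrix $S$ with $S\xi=a$.* Start from $S=0$ and make all changes symmetrically. The remainders $e_i=a_i-(S\xi)_i$ then always satisfy
$$\sum_i\xi_i\wedge e_i=0. \tag{4}$$
Clear the remainder of each non-ladder index by entering its digits in its row.

Suppose now that the remainders vanish outside the levels $\ge j$ and lie in $2^j\mathbb Z^2$. This holds for $j=0$. Let $p$ and $q$ index $(2^j,0)$ and $(0,2^j)$. If $j<b$, proceed as follows.

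1. For each $i$ of higher level, choose $S_{ip},S_{iq}\in\{0,1\}$ so that $e_i\in2^{j+1}\mathbb Z^2$.
2. Write $e_p=2^j(\alpha_1,\alpha_2)$ and $e_q=2^j(\alpha_3,\alpha_4)$. Reducing (4) modulo $4^{j+1}$ gives $\alpha_2\equiv\alpha_3\pmod4$. We can therefore choose $S_{pp},S_{pq},S_{qq}\in\{0,1,2,3\}$ so that $e_p,e_q\in2^{j+2}\mathbb Z^2$.
3. Add twice the digits of $e_p/2$ to row $p$, and twice the digits of $e_q/2$ to row $q$. These digits lie on levels above $j$. This clears $e_p$ and $e_q$ and keeps the higher remainders in $2^{j+1}\mathbb Z^2$.

At level $b$, (4) gives $\alpha_2=\alpha_3$, so a symmetric $2\times2$ block clears the last two remainders.

Entries of $S$ with no index of level $b$ lie in $\{0,1,2,3\}$. By $S\xi=a$ and i), entries with exactly one such index have absolute value at most $\kappa+3\kappa$. Those with two then have absolute value at most $\kappa+4\kappa^2$. Thus $|S_{il}|\le5\kappa^2$.

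*An integer matrix $P$ with $P\xi=\sigma$ and $P^T\mathbb 1=0$.* Treat the two coordinates separately; they use disjoint columns. Order the indices so that the partial sums of that coordinate of $\sigma$ stay in $[-\kappa2^b,\kappa2^b]$. To do so, append a term of the opposite sign whenever the current sum is nonzero. In row $i$, enter the digits of the partial sum after $i$ minus those of the partial sum before $i$. Then $P\xi=\sigma$, each column telescopes to zero, and $|P_{il}|\le2\kappa$.

*The weights.* List the indices $i^+$ first and put
$$E=\begin{bmatrix}S+P+P^T&P^T-P\\P-P^T&S-P-P^T\end{bmatrix}.$$
This matrix is symmetric, its entries have absolute value at most $W$, and $(Ez)_{i^\pm}=\pm a_i+2\sigma_i=\rho_{i^\pm}$. Rows $i^+$ and $i^-$ both sum to $(S\mathbb 1)_i$. Since $\sum_uz_u=0$, (3) holds with $w_{uu'}=W+E_{uu'}$ and $d_i=2rW+(S\mathbb 1)_i$. ∎

### C. The extension

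**Theorem 2.** *There is an absolute constant $c$ such that, for all sufficiently large $n$ and all integers $1\le k\le n/2$ and $\log n\le\delta\le\sqrt n/\log^2n$,*
$$h(n,k,\delta)\le c\,(\delta n)^{1/3}.$$
*The bound is achieved by extensions in which*

*i) every original agent has Fiedler entry $1$;*

*ii) every original leader gains exactly one neighbor, a follower;*

*iii) every decoy leader has exactly one neighbor, a follower.*

*Proof.* Let $\kappa$ and $c_0$ be absolute constants fixed below, and set
$$W=9\kappa^2,\quad g=2W,\quad b=\lceil c_0R\log n\rceil,\quad r=2b+10,\quad\Delta=4rW+\delta+1,$$
$$q=1+\lceil\log_2\Delta\rceil,\quad k_0=\lceil k/g\rceil,\quad m_0=\lceil(n-k)/g\rceil+\delta+1.$$
Since $\Delta=O(R\log n+\delta)$, for large $n$ we have
$$\Delta<T,\qquad\lambda<1/\Delta,\qquad\max\{T,16\Delta^2\}\le m_0\le n,\qquad q\le b. \tag{5}$$
In Steps 1–4, implied constants do not depend on $\kappa$ or $c_0$ once $n$ is large in terms of them.

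**Step 1: a weighted template.** We first allow integer edge weights, which multiply the corresponding terms of (1). Unspecified weights are $1$. The template contains the following nodes.

- Three loads with roots $A,B,C$, admittances $G_A,G_B,G_C$, and root values $2-\lambda$, $1-\lambda$, $1-\theta/2$.
- The *flat* nodes, of value $1$. These are $k_0$ leaders joined to $A$ and $m_0$ followers joined to $B$.
- Pairs of followers $i^\pm$, for $1\le i\le r$, with values $1+z_{i^\pm}=1\pm\xi_i$. Both nodes of pair $i$ are joined to $B$ and to the same $D_i-1$ flat followers, where $\Delta\le D_i\le m_0$.

Exactly $q$ pairs will be *driven*, including pair $3$ but not pairs $1$ and $2$. For a driven pair, join $i^+$ to $A$, and join $i^-$ to $C$ with weight $2$. Also join $1^+$ to $A$ with weight $1$ and to $C$ with weight $2$. Raise the weight of the edge between $2^+$ and $B$ to $2$.

Every flat node has residual zero, because the contributions of $i^+$ and $i^-$ cancel. The residual at $u=i^\pm$ is
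$$\rho_u=(D_i-\lambda)z_u+f_u, \tag{6}$$
where
$$f_{i^+}=\xi_i-1+\lambda,\qquad f_{i^-}=\theta-2\xi_i\qquad(i\text{ driven}),$$
$$f_{1^+}=3\xi_1+\theta-1+\lambda,\qquad f_{2^+}=\xi_2+\lambda,$$
and $f_u=0$ otherwise.

Let $Y$ be the sum of $\xi_i$ over the driven pairs, and put $I=(q+1)\theta-2(Y-\xi_1)$. The residuals at $A$, $B$ and $C$, and the sum of the residuals (6), vanish exactly when
$$\begin{aligned}G_A(2-\lambda)&=Y+\xi_1-(k_0+q+1)(1-\lambda),\\G_B(1-\lambda)&=(m_0+2r+1)\lambda+\xi_2,\\G_C(1-\theta/2)&=I,\\I&=(q+1)(1-\lambda)-(Y+\xi_1)-\xi_2-\lambda.\end{aligned}\tag{7}$$

**Step 2: solving (7).** The last equation holds at the target values
$$Y^*=\frac1{2\Delta},\qquad\xi_1^*=\xi_2^*=0,\qquad\theta^*=1-\lambda+\frac{Y^*-\lambda}{q+1}.$$
The first three equations then define target admittances satisfying
$$-n\le G_A^*<0,\qquad0<G_B^*=O(\delta R),\qquad2\le G_C^*=O(\log n).$$
Choose loads for these targets by Lemma 3. They have $O(\delta R)$ nodes in total.

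Now solve (7) with the actual admittances. The first two equations determine $Y+\xi_1$ and $\xi_2$. The fourth determines $I$, the third determines $\theta$, and the definition of $I$ determines $Y-\xi_1$. Each quantity differs from its target by $O(qn^{-3})$, so
$$|Y-Y^*|,\ |\xi_1|,\ |\xi_2|\le n^{-2},\qquad\theta=1+O(1/\Delta). \tag{8}$$
Only a bounded number of field operations were used. Hence the elements of $\mathcal Y=\{1,\lambda,\theta,Y,\xi_1,\xi_2\}$ have height $O(R\log n)$.

**Step 3: a lattice and its ladder.** By the height bounds, there are positive integers $Q,t$ with $\log(Q\lambda^{-t})=O(R\log n)$ such that
$$Qy\in4\mathbb Z[\lambda],\qquad\lambda^{2t}|y'|\le n^{-2}\qquad(y\in\mathcal Y). \tag{9}$$
Fix $c_0$ so that $2^b\ge Q\lambda^{-t}$. After repeatedly doubling $Q$, the number $\varepsilon=\lambda^t/Q$ satisfies
$$\frac1{16\Delta}\le2^b\varepsilon\le\frac1{8\Delta}.$$

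Let $\Lambda=\varepsilon\mathbb Z[\lambda]=Q^{-1}\mathbb Z[\lambda]$, so that $\mathcal Y\subset4\Lambda$. Identify $y=(\alpha+\beta\lambda)\varepsilon\in\Lambda$ with $(\alpha,\beta)\in\mathbb Z^2$, and put
$$\tilde y=\lambda^{2t}y'=(\alpha+\beta/\lambda)\varepsilon.$$
Solving for $\alpha$ and $\beta$ gives $\varepsilon\|y\|\le2|y|+2\lambda|\tilde y|$. Therefore
$$|y|+\lambda|\tilde y|=O(1/\Delta)\quad\Longrightarrow\quad\|y\|=O(2^b). \tag{10}$$
Note also that $\widetilde{\lambda y}=\tilde y/\lambda$.

Assign the $2b+2$ ladder vectors to pairs $4,\dots,2b+5$. The driven pairs are pair $3$ and the $q-1$ pairs with $\xi_i=(2^j,0)$, $b-q+2\le j\le b$. Let $\Sigma<1/(4\Delta)$ be the sum of these $q-1$ numbers, and set $\xi_3=Y-\Sigma$. Then $\xi_3\in[1/(5\Delta),1/\Delta]$. Every driven pair satisfies
$$\xi_i\in4\Lambda,\qquad\frac1{16\Delta^2}\le\xi_i\le\frac1\Delta,\qquad|\tilde\xi_i|\le2\xi_i.$$
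By (8)–(10), $\sum_{i\le2b+5}\|\xi_i\|=O(2^b)$.

We choose $D_i$ so that $\|\rho_u\|=O(2^b)$ in every case.

- *Driven pairs.* Take $D_i=\lfloor1/\xi_i\rfloor$. Since $|D_i\xi_i-1|\le\xi_i$, (6) and (8) give $|\rho_u|=O(1/\Delta)$. Also $\lambda|\tilde\rho_u|\le(\lambda D_i+2\lambda+1)|\tilde\xi_i|+2n^{-2}=O(1/\Delta)$. Apply (10).
- *Pairs $1$ and $2$.* Take $D_i=\Delta$. By (8) and (9), $|\rho_u|=O(1/\Delta)$ and $\lambda|\tilde\rho_u|=O(n^{-2})$. Apply (10).
- *Pairs $(2^j,0)$ with $j\le b-q+1$.* Take $D_i=\Delta$. Then $\rho_{i^\pm}=\pm(\Delta2^j,-2^j)$, which has norm at most $2^b$.
- *Pairs $(0,2^j)$.* Take $D_i=T$. Since $(T-\lambda)\lambda=1$, we get $\rho_{i^\pm}=\pm(2^j,0)$.

By (5), all these $D_i$ lie in $[\Delta,m_0]$. All residuals lie in $\Lambda$, and $\rho_{i^+}+\rho_{i^-}=f_{i^+}+f_{i^-}\in4\Lambda$.

**Step 4: canceling the torque.** Let $\tau=\frac12\sum_uz_u\wedge\rho_u$, summed over the pairs chosen so far. It is an integer, and $|\tau|\le c_14^b$ for an absolute constant $c_1$.

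Give the last five pairs $D_i=T$. Such a pair with $\xi_i=(\alpha,\beta)$ has residuals $\pm(T\alpha+\beta,-\alpha)$. It lowers $\tau$ by
$$F(\alpha,\beta)=\alpha^2+T\alpha\beta+\beta^2.$$
For the first of them take $\beta=2^b$ and $\alpha=-\lceil(c_1+2)2^b/T\rceil$. For large $n$ we have $|\alpha|\le2^b$, $T|\alpha|=O(2^b)$, and $F(\alpha,\beta)\le-c_14^b$.

Thus $\tau-F(\alpha,\beta)$ is a nonnegative integer of size $O(4^b)$. By Lagrange's four-square theorem it equals $\beta_1^2+\dots+\beta_4^2$ for integers $\beta_l=O(2^b)$. Assign the vectors $(0,\beta_l)$ to the other four pairs.

Conditions ii) and iv) of Lemma 4 now hold, and iii) is the last equation of (7). Condition i) holds with an absolute integer constant, which we take as $\kappa$.

**Step 5: a simple graph.** Insert the weights from Lemma 4, and detach both nodes of pair $i$ from the same $d_i$ flat followers. By (3), every residual is now zero. Each node $i^\pm$ retains $D_i-1-d_i\ge\delta$ flat follower neighbors. All values are positive, by (8) and because $|\xi_i|\le2\varepsilon\|\xi_i\|=O(1/\Delta)$. The template is connected, and its weights are at most $g$.

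Replace each node $u$ by copies $(u,j)$, $j\in\mathbb Z/g\mathbb Z$, with the same role and value. For an edge $uu'$ of weight $w$, join $(u,j)$ to $(u',j')$ when $j+j'\in\{0,\dots,w-1\}$ modulo $g$. The graph is simple. Each copy of $u$ has exactly $w$ neighbors among the copies of $u'$, so all residuals remain zero.

Identify the original leaders and followers with $k$ flat leaders and $n-k$ flat followers. All other nodes are decoys. Choose $\delta+1$ flat decoy followers and join each to every other flat follower. Finally, insert the edges of the original graph. By the edge principle, the residuals are unchanged.

Every node has a path to a flat follower, so the network is connected. It is a $\delta$-extension satisfying i)–iii) of the theorem, and our positive values form its Fiedler vector. The eigenvalue and the values depend only on $n$, $k$ and $\delta$. The number of decoys is $O(\delta R+r)$, which is $O(\delta R)$ because $\delta\ge\log n$. ∎

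Combining Theorems 1 and 2 gives the concealment number.

**Corollary 1.** *Let $1\le k\le n/2$. Uniformly for $\log n\le\delta\le\sqrt n/\log^2n$,*
$$h(n,k,\delta)=\Theta\big((\delta n)^{1/3}\big).$$
*Without a degree requirement, $h(n,k,0)$ is $\Omega(n^{1/3})$ and $O((n\log n)^{1/3})$.*

Since the decoys are a vanishing fraction of the agents, we also obtain a limit on identification.

**Corollary 2.** *For every $\eta>0$ there is $c_\eta>0$ such that, for infinitely many $N$, there is a random connected network on $N$ agents with the following properties. Its leaders have degree one and are pairwise nonadjacent. Every follower has at least $c_\eta N$ follower neighbors. Every estimator that sees only the exact Fiedler pair mislabels at least $(1/2-\eta)N$ agents in expectation.*

*Proof.* Fix an even $n$ so large that Theorem 2, with $k=n/2$ and $\delta=\lceil\log n\rceil$, uses $h\le\eta n$ decoys. Apply it to the edgeless graph with a uniformly random set of $k$ leaders.

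Take $t$ identical copies of the extension, and join the copies of each follower into a clique. The result has $N=t(n+h)$ agents, and every follower has at least $t=N/(n+h)$ follower neighbors.

By the edge principle, the Fiedler pair does not depend on the random leader set. Each of the $tn$ copies of an original agent is therefore mislabeled with probability $1/2$. Finally, $tn/2\ge(1/2-\eta)N$. ∎

These networks satisfy conditions i)–iii) of [1, Theorem 1], the last because all leaders have the same degree. Their number of leaders grows, whereas the graph sequences in [1] keep it fixed. Thus the degree threshold in condition iv) of that theorem cannot be replaced by any function $o(N)$ of the network size alone, whichever estimator is applied to the Fiedler pair.

## V. NUMERICAL EXAMPLE

Theorem 2 is asymptotic. For small networks, exact concealment can be illustrated with $2n+1$ decoys and no degree requirement.

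Take the example of [1], which has ten agents and leaders $\{2,4,8\}$. Attach to each agent two decoys of the opposite role, and join these twenty decoys to one further follower. Assign the following values.

| Agents | Number | Value | Approximately |
|---|---|---|---|
| Decoy leaders | 14 | $(2-\lambda)/2$ | 0.7655 |
| Central follower | 1 | $(1-\lambda)(4-\lambda)/2$ | 0.9375 |
| Original agents | 10 | $1$ | 1 |
| Other decoy followers | 6 | $(3-\lambda)/2$ | 1.2655 |

For every $\lambda$, all residuals vanish except at the central follower. That residual vanishes when
$$\lambda^3-25\lambda^2+84\lambda-34=0.$$
The root $\lambda\approx0.4690$ makes all values positive, so it is the Fiedler eigenvalue.

The same pair results for every graph on the ten agents and each of the 120 choices of three leaders. The largest-gap rule of [1] reports 25 leaders, including all ten original agents.

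## VI. CONCLUSIONS

For at most $n/2$ leaders and $\log n\le\delta\le\sqrt n/\log^2n$, concealing the leaders and edges of a network from its Fiedler pair takes $\Theta((\delta n)^{1/3})$ decoys. The exponent comes from two competing requirements on $h$ decoys. The bottom of the Fiedler vector forces $\lambda_F=O(h/n)$, while its top forces $\lambda_F=\Omega(\min\{1,\delta/h^2\})$. Concealment with few decoys therefore also forces slow convergence.

Several questions remain. Without a degree requirement, our bounds differ by a factor of order $(\log n)^{1/3}$. The construction fixes the number of leaders and does not attempt to hide it. It would also be useful to know the cost of concealment from an observer who measures several modes or the equilibrium state.

## REFERENCES

[1] E. Matmon and D. Zelazo, "Fiedler-based characterization and identification of leaders in semi-autonomous networks," arXiv:2511.02317, 2025.

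[2] H. Shao, L. Pan, M. Mesbahi, Y. Xi, and D. Li, "Relative tempo of distributed averaging on networks," *Automatica*, vol. 105, pp. 159–166, 2019.

[3] M. Pirani and S. Sundaram, "On the smallest eigenvalue of grounded Laplacian matrices," *IEEE Trans. Autom. Control*, vol. 61, pp. 509–514, 2016.

[4] M. Waniek et al., "Hiding individuals and communities in a social network," arXiv:1608.00375, 2016.

[5] P. Dey and S. Medya, "Covert networks: How hard is it to hide?," arXiv:1903.05832, 2019.

[6] H. Zheng et al., "An adversarial approach to private flocking in mobile robot teams," arXiv:1909.10387, 2019.

[7] A. Deka et al., "Hiding leader's identity in leader-follower navigation through multi-agent reinforcement learning," arXiv:2103.06359, 2021.

[8] V. Nicosia, R. Criado, M. Romance, G. Russo, and V. Latora, "Controlling centrality in complex networks," arXiv:1109.4521, 2011.

[9] P. Erdős and P. Kelly, "The minimal regular graph containing a given graph," *Amer. Math. Monthly*, vol. 70, pp. 1074–1075, 1963.

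[10] R. Merris, "Laplacian graph eigenvectors," *Linear Algebra Appl.*, vol. 278, pp. 221–236, 1998.

[11] P. Erdős, J. Pach, R. Pollack, and Z. Tuza, "Radius, diameter, and minimum degree," *J. Combin. Theory Ser. B*, vol. 47, pp. 73–79, 1989.

[12] E. Bombieri and W. Gubler, *Heights in Diophantine Geometry*. Cambridge University Press, 2006.

[13] J. Salez, "Every totally real algebraic integer is a tree eigenvalue," *J. Combin. Theory Ser. B*, vol. 111, pp. 249–256, 2015.

[14] S. H. Chan, A. Kontorovich, and I. Pak, "Effective resistance in planar graphs and continued fractions," arXiv:2505.19168, 2025.

[15] B. Roth and W. Whiteley, "Tensegrity frameworks," *Trans. Amer. Math. Soc.*, vol. 265, pp. 419–446, 1981.
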